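\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\def\rch{\operatorname{rch}}
\def\vol{\operatorname{vol}}
\def\nn{\operatorname{nn}}

\newtheorem{theorem}{Theorem}

\title{On the Sampling Gap Between Nearest Neighbors\\ and Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adversarial training secures a ball around each training point, whereas robustness calls for correct labels on a whole tube around the data manifold. Khoury and Hadfield-Menell showed that a learner whose only guarantee is on these balls can need exponentially more samples than a nearest neighbor classifier. We prove this theorem, in every norm, with the triangle inequality and one comparison of volumes. We also obtain their gap of $2^{k/2}$ for two bounded parallel $k$-planes without estimating any covering number, by stretching a training set for one algorithm into a training set for the other. That gap is false for very small planes, and the side length we require has the best possible order among conditions independent of $k$.

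\textbf{keywords:} adversarial training, nearest neighbors, tubular neighborhoods, sample complexity
\end{abstract}

\section{Introduction}
\label{sec:intro}

An accurate classifier can often be fooled by a very small change to its input (\cite{Szegedy13,Goodfellow14}). The usual defense is adversarial training, which asks the model to be correct on a ball around each sample (\cite{Madry17}). \cite{KH18} examined this defense for data lying on low-dimensional manifolds. Their central result, which they carried over to motivate a new training method in \cite{KH19}, is a separation: on a suitable manifold, nearest neighbors is robust with exponentially fewer samples than ball-based training requires. This is Theorem~2 of \cite{KH18}. Their Theorem~4 quantifies the gap as $2^{k/2}$ on a pair of bounded parallel $k$-planes.

The original argument finds a necessary and sufficient sampling radius for each algorithm, estimates the covering number of the planes at each radius, and divides the two estimates. In this paper we show that most of this work can be avoided.

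We make three contributions. First, we prove the separation in a few lines (Theorem~\ref{thm:separation}). We choose each class to be a disc just small enough that nearest neighbors needs only its center. The tube around such a disc is still wider than a training ball, so exponentially many balls are needed to cover it. The proof works for every norm, every codimension, and every perturbation size at which robustness is possible. Second, we recover the factor $2^{k/2}$ on the original planes by a direct reduction from one algorithm to the other (Theorem~\ref{thm:planes}). Third, we show that the statement for planes needs a hypothesis on their size, which the original omits, and that ours is optimal up to a constant factor among hypotheses independent of $k$ (Appendix~\ref{sec:aux}). None of our proofs relies on a result from the literature.

\section{Related Work}

The problem comes from adversarial robustness and the tools come from the theory of coverings. We discuss the closest work in each.

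\subsection{Adversarial Examples and Nearest Neighbors}

We take the model from \cite{KH18}, along with Equation~\ref{equ:far} and the radii $\sqrt{1-\epsilon^2}$ and $2\sqrt{1-\epsilon}$ that appear in the proof of Theorem~\ref{thm:planes}. \cite{KH19} restate the separation with the gap written as $\Omega(2^{k/2})$. We know of no proof that takes a different route from theirs.

Two steps of the original argument need more care. It cancels the constants in two $\Theta(\cdot)$ estimates, which does not give an inequality for planes of a fixed size. It also uses a Pythagorean bound that can fail for queries beyond the edge of a plane. Appendix~\ref{sec:aux} has an example for each step. Our proofs use neither.

\cite{Wang18} study the robustness of nearest neighbors on random samples. \cite{Schmidt18} and \cite{Bhattacharjee21} compare the sample complexities of robust and standard learning. Those results are statistical, while the theorem considered here compares two algorithms on well-chosen training sets. The safe sets of Section~\ref{sec:geom} are a robust version of the selective subsets of \cite{Ritter75}. \cite{Gottlieb14} use nets at the scale of the margin to condense nearest neighbor classifiers.

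\subsection{Covering Convex Bodies}

Bounding the size of a cover from below by a ratio of volumes is classical (\cite{Kolmogorov59}), and \cite{KH18} apply it to tubes as well. What we add in Theorem~\ref{thm:separation} is a choice of manifold for which this ratio is the entire computation. In Theorem~\ref{thm:planes} we cover a bounded set using a random translate of a periodic covering of space. This device is also standard; see \cite{Rogers97}.

\section{The Geometric Setting}
\label{sec:geom}

Fix a norm $\|\cdot\|$ on $\R^d$, and let $B(x,r)$ be the closed ball with center $x$ and radius $r$. The \emph{data manifold} $\M=\M_1\cup\M_2$ consists of two disjoint compact $k$-dimensional \emph{class manifolds}, possibly with boundary. A training set is a finite set $X\subset\M$, labeled by class. The \emph{tube} $\M_i^\epsilon$ consists of the points at distance at most $\epsilon$ from $\M_i$. A classifier is \emph{correct on $\M^\epsilon$} if it assigns label $i$ to all of $\M_i^\epsilon$ for $i=1,2$.

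The \emph{decision axis} $\Lambda$ is the set of points equidistant from the two classes, and its \emph{reach} $\rch\Lambda$ is its distance from $\M$. The reach is half the distance between the classes: it is no smaller by the triangle inequality, and the midpoint of a closest pair attains this value. We choose units so that the classes are at distance $2$, and we fix $0\le\epsilon<1=\rch\Lambda$. The triangle inequality gives
\begin{equation}
\label{equ:far}
\|q-x\|\ge 2-\epsilon \qquad\text{for } q\in\M_i^\epsilon,\ x\in\M_j,\ j\ne i.
\end{equation}

Adversarial training is modeled by a learner $\cL$ that extends the label of each sample $x$ to the ball $B(x,1)$ and promises nothing elsewhere. (Balls with different labels can touch only outside the tubes, so the label at such a point does not matter.) Thus $\cL$ is guaranteed to be correct on $\M^\epsilon$ exactly when each $\M_i^\epsilon$ is covered by the unit balls centered on $X\cap\M_i$. Let $n_{\cL}$ be the least size of such a training set.

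The nearest neighbor classifier $f_{\nn}$ returns the label of a closest sample. Call $X$ \emph{safe} if every $q\in\M_i^\epsilon$ is strictly closer to some sample in $X\cap\M_i$ than to \emph{every point} of the other class manifold. A safe set makes $f_{\nn}$ correct on $\M^\epsilon$ however ties are broken and whatever further samples are added. This is the demanding sense of a guarantee used in the proofs of \cite{KH18}, where samples of the opposing class may be placed as badly as possible. Let $n_{\nn}$ be the least size of a safe set. An upper bound on $n_{\nn}$ also holds for any weaker notion of guarantee.

\section{A Provable Gap in Sample Size}
\label{sec:gap}

We begin with the separation theorem, Theorem~2 of \cite{KH18}, in an explicit form.

\begin{theorem}
\label{thm:separation}
Let $\|\cdot\|$ be any norm on $\R^d$, let $1\le k\le d$, and let $1<R<2-\epsilon$. There is a $k$-dimensional data manifold $\M$, with classes at distance $2$, for which
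\[
n_{\nn}=2 \qquad\text{and}\qquad n_{\cL}\ge 2R^k .
\]
\end{theorem}

\begin{proof}
In a $k$-dimensional subspace $E$, let $\M_1,\M_2$ be two discs $B(c_i,R-\epsilon)\cap E$ at distance $2$ from each other, with centers $c_1,c_2\in E$.

A point of $\M_i^\epsilon$ is within $R<2-\epsilon$ of $c_i$. By Equation~\ref{equ:far}, the set $\{c_1,c_2\}$ is safe.

The tube $\M_i^\epsilon$ meets $E$ in a disc of radius $R$, and the ball around a sample meets $E$ in a disc of radius $1$. Comparing $k$-dimensional volumes, $\cL$ needs at least $R^k$ samples from each class.
\end{proof}

This completes the proof of the separation. The gap is exponential in $k$ for every $\epsilon<1$, and for $\epsilon<2-\sqrt2$ we may take $R>\sqrt2$ and exceed $2^{k/2}$.

Next we obtain the factor $2^{k/2}$ for all $\epsilon<1$ on the planes of \cite{KH18}. For the rest of this section the norm is Euclidean and $1\le k<d$. Write points as $(u,v)\in\R^k\times\R^{d-k}$, let $e$ be the last coordinate vector of $\R^{d-k}$, and put
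\[
Q=[0,s]^k,\qquad \Pi_1=Q\times\{0\},\qquad \Pi_2=Q\times\{2e\}.
\]

If we ask only for the smallest training set on which $f_{\nn}$ is correct, the gap is immediate for $s>2$. The two samples $(0,0)$ and $(0,2e)$ suffice, since their bisector separates the tubes. No unit ball contains two corners of $\Pi_i$, so $\cL$ needs at least $2^k$ times as many.

For safe sets we stretch a training set for $\cL$ along the planes by almost $2/\sqrt{1+\epsilon}>\sqrt2$. This divides its density by more than $2^{k/2}$. Below, to \emph{clip} a point to $[a,b]^k$ is to replace each coordinate by the nearest number in $[a,b]$.

\begin{theorem}
\label{thm:planes}
For the data manifold $\Pi_1\cup\Pi_2$ and every $s>0$,
\begin{equation}
\label{equ:ratio}
\frac{n_{\cL}}{n_{\nn}}\ \ge\ \left(\frac{2}{\sqrt{1+\epsilon}}\right)^{k}\left(1+\frac{8\sqrt{1-\epsilon}}{s}\right)^{-k}.
\end{equation}
In particular, $n_{\cL}/n_{\nn}\ge 2^{k/2}$ whenever $s\ge 32/\sqrt{1-\epsilon}$.
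\end{theorem}

\begin{proof}
Fix $0<\delta<2\sqrt{1-\epsilon}$ and let $\lambda=\delta/\sqrt{1-\epsilon^2}$. Let $A\times\{0\}$ be the samples on $\Pi_1$ in a smallest training set for $\cL$. By symmetry we may assume $|A|\le n_{\cL}/2$. The unit balls around these samples cover $Q\times\{\epsilon e\}$, so every point of $Q$ is within $\sqrt{1-\epsilon^2}$ of $A$. Hence, for any shift $z$, every point of $\R^k$ is within $\delta$ of
\[
P=z+\lambda(A+s\Z^k).
\]
Let $W=[-2\delta,s+2\delta]^k$. For $z$ uniform in $[0,\lambda s)^k$, each of the $|A|$ grids that make up $P$ has on average $\vol W/(\lambda s)^k$ points in $W$. So we can fix $z$ with $|P\cap W|\le |A|\lambda^{-k}(1+4\delta/s)^k$. Clip the points of $P\cap W$ to $Q$, and call the resulting set $Y$.

We claim that $Y\times\{0,2e\}$ is safe. By symmetry it suffices to consider a query $(u,v)\in\Pi_1^\epsilon$. Clip $u$ to $[-\delta,s+\delta]^k$ to get $u'$, and choose $p\in P$ within $\delta$ of $u'$. Then $p\in W$, so $p$ clips to a point $y\in Y$. For every $w\in Q$ and every coordinate $j$,
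\[
|u_j-y_j|\le\max\{|u'_j-p_j|,\ |u_j-w_j|\}.
\]
If $u'_j=u_j$, this holds because $y_j$ lies between $p_j$ and $w_j$. Otherwise it holds because $y_j$ is the point of $[0,s]$ nearest to $u_j$. Squaring and summing gives $\|u-y\|^2\le\delta^2+\|u-w\|^2$. Since $\|v\|\le\epsilon$, we also have $\|v-2e\|^2-\|v\|^2\ge4-4\epsilon>\delta^2$. Therefore
\[
\|u-y\|^2+\|v\|^2<\|u-w\|^2+\|v-2e\|^2 ,
\]
so the query is closer to $(y,0)$ than to any point $(w,2e)$ of $\Pi_2$, as claimed.

Thus $n_{\nn}\le2|Y|\le n_{\cL}\lambda^{-k}(1+4\delta/s)^k$, and letting $\delta\to2\sqrt{1-\epsilon}$ gives Equation~\ref{equ:ratio}. Finally put $\eta=1-\epsilon$. If $s\ge32/\sqrt\eta$, then
\[
\left(\frac{n_{\cL}}{n_{\nn}}\right)^{2/k}\ge\frac{2}{(1-\eta/2)(1+\eta/4)^2}\ge2,
\]
because the three factors in the denominator have arithmetic mean $1$.
\end{proof}

As $s\to\infty$, the right side of Equation~\ref{equ:ratio} tends to $2^k(1+\epsilon)^{-k/2}$, which is the ratio computed by \cite{KH18}. The proof also gives the same inequality for the two covering numbers they compare. Indeed, it uses only that $A$ comes within $\sqrt{1-\epsilon^2}$ of every point of $Q$, and taking $w=u$ shows that $Y$ comes within $\delta$ of every point of $Q$.

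\section{Conclusion}

We have traced the exponential advantage of nearest neighbors to a comparison of two radii. A sample protects queries up to distance $1$ under ball-based training, and at any distance below $2-\epsilon$ under nearest neighbors. On a disc of the right size, volume raises this ratio to the power $k$. On parallel planes, a stretch of the training set plays the same role. Like the original theorem, these results concern what correctness on balls guarantees. A particular trained model may do better than its guarantee.

\appendix

\section{Auxiliary Examples}
\label{sec:aux}

These examples explain the form of Theorem~\ref{thm:planes}. They are not used in any proof above.

\paragraph{Small planes have no gap.}
Suppose $s\sqrt k/2\le1-\epsilon$. Then $\Pi_i^\epsilon$ lies in the unit ball around the center of $\Pi_i$, so $n_{\cL}=n_{\nn}=2$. Theorem~4 of \cite{KH18} therefore needs a lower bound on $s$.

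\paragraph{The order $1/\sqrt{1-\epsilon}$ is necessary.}
We show that the constant $32$ in Theorem~\ref{thm:planes} cannot be replaced by $3$. Let $k=1$. Since $\sqrt2$ is irrational, there are arbitrarily large integers $m,n$ with $0.3<m-\sqrt2\,n<0.4$. Set
\[
\epsilon=\frac{4n^2}{m^2}-1,\qquad s=2m\sqrt{1-\epsilon^2}=4n\sqrt{1-\epsilon}.
\]
For $\cL$ it suffices to take $m+1$ equally spaced samples on each segment, including the endpoints. In a safe set, each query $(u,\epsilon e)$ with $u\in[0,s]$ has a sample $(y,0)$ closer than $(u,2e)$, which means $|u-y|<2\sqrt{1-\epsilon}$. No $n$ open intervals of length $s/n$ cover $[0,s]$, so each class needs at least $n+1$ samples. Hence $n_{\cL}/n_{\nn}\le(m+1)/(n+1)<\sqrt2$. As $n\to\infty$ we have $\epsilon\to1$ and
\[
s\sqrt{1-\epsilon}=\frac{8n(m^2-2n^2)}{m^2}=(8\sqrt2+o(1))(m-\sqrt2\,n),
\]
which is eventually greater than $3$.

\paragraph{Queries beyond the edge matter.}
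Let $k=1$, $d=2$, $s=2$ and $\epsilon=3/4$, so that $2\sqrt{1-\epsilon}=1$. Every point of the planes is within $1$ of a sample of its own class in $\{(1,0),(0,2),(2,2)\}$. However, the query $(-0.45,0.6)\in\Pi_1^\epsilon$ has squared distance $2.4625$ from $(1,0)$ and $2.1625$ from $(0,2)$, so it is misclassified. Covering the planes at radius $2\sqrt{1-\epsilon}$ is therefore not enough. For this reason the proof of Theorem~\ref{thm:planes} covers a larger cube and then clips.

\section{Additional Theoretical Results}

The abstract of \cite{KH18} announces two other results. The separation needs neither, and we record short arguments for completeness.

The first is a pair of sufficient sampling conditions, for which we only repeat their reasoning. If every point of $\M_i$ is within $\delta$ of a sample of class $i$, then every point of $\M_i^\epsilon$ is within $\delta+\epsilon$ of one. This suffices for $\cL$ when $\delta\le1-\epsilon$. By Equation~\ref{equ:far} it suffices for $f_{\nn}$ when $\delta<2(1-\epsilon)$, and at equality up to ties.

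The second compares the decision axes $\Lambda_2$ and $\Lambda_\infty$ for the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Here $\rch_2$ denotes Euclidean distance from the data manifold. We search along a coordinate axis as they do, but one explicit point on the outer sphere replaces their quadratic equation.

\begin{theorem}
Let the classes be spheres $S_1,S_2\subset\R^{d+1}$, $d\ge1$, centered at the origin with radii $r_1<r_2$. Then $\Lambda_2\ne\Lambda_\infty$ and $\rch_2\Lambda_\infty\le\sqrt{(r_2^2-r_1^2)/d}$. For fixed radii this is $\mathcal{O}(\rch_2\Lambda_2/\sqrt d)$.
\end{theorem}

\begin{proof}
Let $a=\sqrt{(r_2^2-r_1^2)/d}$ and $h=(r_2-r_1)/2=\rch_2\Lambda_2$. For $t\ge0$, the point $m_t=(r_1+t,0,\ldots,0)$ is at distance $t$ from $S_1$ in both norms. Let $g(t)$ be its $\|\cdot\|_\infty$-distance from $S_2$. Then $g(0)>0$, and $g(a)\le a$ because $(r_1,a,\ldots,a)\in S_2$. By continuity $g(t)=t$ for some $t\le a$. For this $t$ we have $m_t\in\Lambda_\infty$, which proves the bound.

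The point $m_h$ lies on $\Lambda_2$. The open segment from $m_h$ to $(r_2,h,\ldots,h)$ crosses $S_2$, so $g(h)<h$ and $m_h\notin\Lambda_\infty$.
\end{proof}

\end{document}
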